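\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}
\title[Consistency of Block Estimators of the Limit Variance]
{A Short Proof of the Consistency of Block Estimators of the Limit Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dehling, Fried, Sharipov, Vogel and Wornowizki proved that an average of
absolute block sums is an $L_2$-consistent estimator of the limit standard
deviation of partial sums, for functionals of strongly mixing processes.
We derive their theorem from one elementary covariance inequality, which
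controls both the variance and the mean of the estimator. The proof quotes no
limit theorem and no moment inequality for dependent variables, and it works
under a weaker mixing condition. We also obtain their result on the rank version
of the estimator, with fewer assumptions and for longer blocks.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

Consider a stationary process $(X_i)_{i\geq 1}$ with mean $\mu$ and absolutely
summable covariances. The variance of $n^{-1/2}(X_1+\dots+X_n)$ then tends to
\begin{equation}\label{eq:sigma}
 \sigma^2=\Var(X_1)+2\sum_{j=2}^\infty \Cov(X_1,X_j),
\end{equation}
a quantity that is needed for inference about $\mu$ and is rarely known.
For a finite set $I\subset\N$ with $|I|$ elements, write $S_I=\sum_{i\in I}X_i$.
A sample of size $n$ contains $k=[n/l]$ disjoint blocks
$I_a=\{(a-1)l+1,\dots,al\}$ of length $l=l_n$. A normal variable with mean zero
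and variance $\sigma^2$ has absolute mean $\sigma\sqrt{2/\pi}$, which suggests
estimating $\sigma$ by
\begin{equation}\label{eq:B}
 \hat B_n=\sqrt{\frac{\pi}{2}}\;\frac1k\sum_{a=1}^{k}
 \frac{|S_{I_a}-l\bar X_n|}{\sqrt l},
 \qquad \bar X_n=\frac1n\sum_{i=1}^nX_i .
\end{equation}

Block estimators of this kind go back to \citet{carlstein}, who averaged squares
and assumed strong mixing. Versions for $\rho$-mixing, associated and weakly
dependent data are due to \citet{pelshao}, \citet{pelsuresh} and \citet{djl},
respectively. \citet{dfsvw} treated (\ref{eq:B}) for functionals of strongly
mixing processes, and the purpose of this note is to simplify their proof.

The setting is as follows. We have $X_i=f((Y_{i+j})_{j\in\Z})$ for a measurable
map $f$ and a process $(Y_j)_{j\in\Z}$. With $\F_a^b=\sigma(Y_j:a\leq j\leq b)$,
the mixing coefficients of the latter are
\[
 \alpha_m=\sup\big\{|P(A\cap B)-P(A)P(B)|:\
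 a\geq1,\ A\in\F_{-\infty}^a,\ B\in\F_{a+m}^\infty\big\},\quad m\geq0 .
\]
Fix $\delta>0$ and the conjugate exponents $p=2+\delta$ and
$q=(2+\delta)/(1+\delta)$. The quality of the approximation
$\xi_i(m)=E(X_i\,|\,\F_{i-m}^{i+m})$ is measured by
\[
 \psi_m=\sup_iE|X_i-\xi_i(m)|^q,\qquad \phi_m=\sup_iE|X_i-\xi_i(m)| .
\]
The suprema can be omitted when $(Y_j)$ is stationary.

\begin{theorem}\label{th:main}
Let $(X_i)_{i\geq1}$ be a stationary process of the above form, with
$E|X_1|^{2+\delta}<\infty$ and
\begin{equation}\label{eq:cond}
 \sum_{m=1}^\infty\psi_m^{\frac{1+\delta}{2+\delta}}<\infty,\qquad
 \sum_{m=1}^\infty\alpha_m^{\frac{\delta}{2+\delta}}<\infty .
\end{equation}
Then the series {\rm(\ref{eq:sigma})} converges absolutely, and
$\hat B_n\to\sigma$ in $L_2$ whenever $l_n\to\infty$ and $l_n=o(n)$.
\end{theorem}

This contains Theorem~1.1 of \citet{dfsvw}. They impose the same conditions on
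the moments and on $\psi_m$, and they require $\alpha_m=O(m^{-\gamma})$ with
$\gamma>(2+\delta)^2/\delta$. For (\ref{eq:cond}), any
$\gamma>(2+\delta)/\delta$ is enough. The case $\sigma=0$ is included.

The original proof has two stages. Strongly mixing processes are handled first,
by the central limit theorem for such processes and the inequality of
\citet{yokoyama} for moments of order above two. A general functional is then
split into a mixing process $\xi_i(m)$ and a remainder. This second stage calls
for covariance bounds on the remainder that are uniform in $m$, for the
convergence of the limit variance of $\xi_i(m)$ to $\sigma^2$, and for a lemma of
\citet{shaoyu}. \citet{sw} follow a similar two-stage route to the weak
consistency of the block bootstrap variance. \citet{tpn} need no mixing rate for
the weak consistency of the subsampling variance of a strongly mixing process,
but they take asymptotic normality and a uniform integrability condition as
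hypotheses.

Our proof has one stage and uses none of these results. We bound the covariance
of $g(S_I)$ and $h(S_J)$ for Lipschitz functions $g$ and $h$
(Proposition~\ref{prop:cov}), and apply the bound three times. The identity
function gives the variance of partial sums, the absolute value gives the
variance of $\hat B_n$, and sine and cosine give the limit of its mean. The only
other fact about dependence that enters is Davydov's inequality, whose short
proof is recalled in Section~\ref{sec:aux}.

The ingredients have well-known ancestors. Covariance bounds for Lipschitz
functions serve as definitions of weak dependence in \citet{dl} and \citet{bs}.
\citet{newman} showed, for associated variables, how such a bound and blocks of
fixed length lead to asymptotic normality; see \citet{ao} for a more general
version. We use his argument with gaps between the blocks, as in
\citet{bernstein}. The central limit theorem that we reprove in this way is due
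to \citet{ibragimov}. Expanding a function of a mixing sum into its increments is
a device from the Lindeberg method, cf.\ \citet{rio}, and approximating on
windows of one third of the lag is classical, cf.\ \citet{il}. What we add is the
observation that these last two devices, with a separate window for each summand,
give a bound of the required kind under (\ref{eq:cond}) alone.

\medskip
The change-point test of \citet{df} involves the limit variance $\sigma_F^2$ of
the process $U_i=F(X_i)$, where $F(x)=P(X_1\leq x)$. Let $D_n$ be the estimator
(\ref{eq:B}) computed from $U_1,\dots,U_n$. Since $F$ is unknown, one uses
instead the estimator $\hat D_n$ obtained by computing (\ref{eq:B}) from the
normalized ranks $\hat F_n(X_1),\dots,\hat F_n(X_n)$, where
$\hat F_n(x)=\frac1n\sum_{i=1}^n1_{\{X_i\leq x\}}$.

\begin{theorem}\label{th:rank}
Let $(X_i)_{i\geq1}$ be as in Theorem~\ref{th:main}, let $F$ be Lipschitz
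continuous, and let $l_n\to\infty$. Then $\hat D_n\to\sigma_F$ in $L_2$ in each
of the following cases:
\[
 \text{\rm(i)}\ \ l_n=o(\sqrt n);\qquad\quad
 \text{\rm(ii)}\ \ l_n=o(n)\ \text{ and }\ \sum_{m=1}^\infty\sqrt{\phi_m}<\infty .
\]
\end{theorem}

Theorem~1.2 of \citet{dfsvw} is case (i) under the further assumptions
$\alpha_m=O(m^{-8})$ and $\phi_m=O(m^{-12})$. These come from the law of the
iterated logarithm of \citet{philipp}, which we replace by a variance
computation. For the finite sample behavior of both estimators we refer to the
simulations in \citet{dfsvw}.

\section{Proofs}

We begin with the covariance inequality. Theorem~\ref{th:main} is invariant under
shifting and rescaling the $X_i$, so until the end of its proof we assume $\mu=0$
and $\|X_1\|_p\leq1$. By Jensen's inequality, $\|\xi_i(m)\|_p\leq1$ as well. Put
\[
 \theta_r=4\,\psi_{[r/3]}^{1/q}+8\,\alpha_{[r/3]}^{\delta/p},\qquad
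 \Theta_d=\sum_{r\geq d}\theta_r .
\]
By (\ref{eq:cond}), $\Theta_1<\infty$, and so $\Theta_d\to0$ as $d\to\infty$.
We use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
 |\Cov(W,V)|\leq2\,\|W\|_q\|V\|_p .
\end{equation}

\begin{proposition}\label{prop:cov}
Let $I,J\subset\N$ be finite non-empty sets such that $j=\min J$ exceeds
$\max I$. If $g,h:\R\to\R$ have Lipschitz constant at most $1$, then
\[
 \big|\Cov\big(g(S_I),h(S_J)\big)\big|\leq|J|\sum_{i\in I}\theta_{j-i}.
\]
\end{proposition}

\begin{proof}
We may assume $g(0)=h(0)=0$. For $i\in I$ let $m_i=[(j-i)/3]$ and
\[
 \Delta_i=g\Big(\sum_{s\in I,\,s\leq i}\xi_s(m_s)\Big)
         -g\Big(\sum_{s\in I,\,s<i}\xi_s(m_s)\Big),\qquad
 V_i=h\Big(\sum_{s\in J}\xi_s(m_i)\Big).
\]
Put $V=h(S_J)$ and $W=g(S_I)-g\big(\sum_{i\in I}\xi_i(m_i)\big)$. Then
$g(S_I)=W+\sum_{i\in I}\Delta_i$, and therefore
\begin{equation}\label{eq:split}
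 \Cov(g(S_I),V)=\Cov(W,V)+\sum_{i\in I}\Cov(\Delta_i,V-V_i)
 +\sum_{i\in I}\Cov(\Delta_i,V_i).
\end{equation}
The Lipschitz property and the triangle inequality give
\begin{gather*}
 \|\Delta_i\|_p\leq1,\qquad \|V\|_p\leq|J|,\qquad \|V_i\|_p\leq|J|,\\
 \|W\|_q\leq\sum_{i\in I}\psi_{m_i}^{1/q},\qquad
 \|V-V_i\|_q\leq|J|\,\psi_{m_i}^{1/q}.
\end{gather*}
By (\ref{eq:holder}), each of the first two terms on the right of
(\ref{eq:split}) has modulus at most $2|J|\sum_{i\in I}\psi_{m_i}^{1/q}$.
Since $s+m_s=[(j+2s)/3]$ is non-decreasing in $s$, the increment $\Delta_i$ is
$\F_{-\infty}^{i+m_i}$-measurable. The variable $V_i$ is
$\F_{j-m_i}^\infty$-measurable, and $(j-m_i)-(i+m_i)\geq m_i$. Hence
$|\Cov(\Delta_i,V_i)|\leq8|J|\alpha_{m_i}^{\delta/p}$ by Lemma~\ref{lem:dav}.
Adding the three bounds gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: the identity.}
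For one-point sets and $g(x)=h(x)=x$, Proposition~\ref{prop:cov} reads
$|\Cov(X_i,X_j)|\leq\theta_{j-i}$. So (\ref{eq:sigma}) converges absolutely, and
with $K=1+2\Theta_1$ we have
\begin{equation}\label{eq:second}
 ES_I^2\leq K|I|\ \text{ for all finite } I\subset\N,\qquad
 \tfrac1nES_{\{1,\dots,n\}}^2\to\sigma^2 .
\end{equation}

\emph{Step 2: the absolute value.}
Let $Z_a=S_{I_a}/\sqrt l$. Proposition~\ref{prop:cov} with $g(x)=h(x)=|x|$ gives,
for every $b$ and $j=\min I_b$,
\[
 \sum_{a<b}\big|\Cov(|Z_a|,|Z_b|)\big|
 \leq\sum_{a<b}\sum_{i\in I_a}\theta_{j-i}\leq\Theta_1 .
\]
Thus the average $\frac1k\sum_{a=1}^k|Z_a|$ has variance at most
$(K+2\Theta_1)/k\leq2K/k$. It differs from $\sqrt{2/\pi}\,\hat B_n$ by at most
$\sqrt l\,|\bar X_n|$, whose second moment is at most $Kl/n\leq K/k$. Therefore
\[
 \big\|\sqrt{2/\pi}\,\hat B_n-E|Z_1|\big\|_2\leq3\sqrt{K/k}\to0 .
\]
It remains to show that $E|Z_1|\to\sigma\sqrt{2/\pi}$ as $l\to\infty$.

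\emph{Step 3: sine and cosine.}
Fix $t\in\R$ and $d\in\N$, and write
$\varphi(I)=E\exp(\mathrm{i}tS_I/\sqrt l)$. In $\{1,\dots,l\}$ choose, from left
to right, $N=[l/(d^2+d)]$ intervals $J_1,\dots,J_N$ of length $d^2$, separated by
gaps of length $d$. Let $H_a=J_1\cup\dots\cup J_a$. The real and imaginary parts
of $x\mapsto\exp(\mathrm{i}tx/\sqrt l)$ have Lipschitz constant $|t|/\sqrt l$.
Applying Proposition~\ref{prop:cov} to the four resulting covariances, we get
\[
 |\varphi(H_a)-\varphi(H_{a-1})\varphi(J_a)|\leq\frac{4t^2}{l}\,d^2\,\Theta_d,
 \qquad 2\leq a\leq N .
\]
Since $\varphi(J_a)=\varphi(J_1)$ has modulus at most $1$ and $Nd^2\leq l$,
iteration yields
\[
 |\varphi(H_N)-\varphi(J_1)^N|\leq4t^2\Theta_d .
\]
Now let $l\to\infty$. The law of $S_{J_1}$ does not depend on $l$, so
\[
 \varphi(J_1)^N=\Big(1-\frac{t^2ES_{J_1}^2+o(1)}{2l}\Big)^N
 \to e^{-t^2v_d/2},\qquad v_d=\frac{ES_{J_1}^2}{d^2+d}.
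\]
By (\ref{eq:second}), applied to $\{1,\dots,l\}\setminus H_N$,
\[
 |Ee^{\mathrm{i}tZ_1}-\varphi(H_N)|\leq|t|\sqrt{K(1-Nd^2/l)}
 \to|t|\sqrt{K/(d+1)} .
\]
The last three displays show that
\[
 \limsup_{l\to\infty}\big|Ee^{\mathrm{i}tZ_1}-e^{-t^2v_d/2}\big|
 \leq4t^2\Theta_d+|t|\sqrt{K/(d+1)} .
\]
As $d\to\infty$, the right hand side tends to $0$, and $v_d\to\sigma^2$ by
(\ref{eq:second}). By L\'evy's continuity theorem, $Z_1$ converges in
distribution to $N(0,\sigma^2)$, which is the point mass at $0$ if $\sigma=0$.
The bound $EZ_1^2\leq K$ gives uniform integrability, and so
$E|Z_1|\to\sigma\sqrt{2/\pi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
Let $L$ be the Lipschitz constant of $F$. The $U_i$ are uniformly distributed on
$[0,1]$. As $F(\xi_i(m))$ is $\F_{i-m}^{i+m}$-measurable,
\[
 \|U_i-E(U_i\,|\,\F_{i-m}^{i+m})\|_q\leq2\|U_i-F(\xi_i(m))\|_q
 \leq2L\psi_m^{1/q}.
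\]
So Theorem~\ref{th:main} applies to $(U_i)$, and $D_n\to\sigma_F$ in $L_2$.
For $l\leq n$ we have $kl\geq n/2$, and the triangle inequality gives
\begin{equation}\label{eq:DD}
 |\hat D_n-D_n|\leq3\sqrt{\pi l/2}\;R_n,\qquad
 R_n=\frac1n\sum_{i=1}^n|\hat F_n(X_i)-F(X_i)| .
\end{equation}

Let $G_n$ be the empirical distribution function of $U_1,\dots,U_n$, and let
$Q_n$ be its quantile function. If $x$ is one of the observed values, then $Q_n$
equals $y=F(x)$ on the interval $(b,c]=(\hat F_n(x-),\hat F_n(x)]$. The
observations equal to $x$ contribute to $R_n$ the amount
\[
 (c-b)|c-y|\leq\frac{(c-b)^2}{2}+\int_b^c|v-y|\,dv\leq3\int_b^c|v-y|\,dv,
\]
where we used that the integral is at least $(c-b)^2/4$. Summing over $x$, we
find
\begin{equation}\label{eq:area}
 R_n\leq3\int_0^1|Q_n(v)-v|\,dv=3\int_0^1|G_n(u)-u|\,du,
\end{equation}
since both integrals are the area between the graph of $G_n$ and the diagonal.

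The variance of $G_n(u)$ is bounded in the usual way. The indicators
$\chi_i=1_{\{U_i\leq u\}}$ and $\chi_i(m)=1_{\{F(\xi_i(m))\leq u\}}$ agree unless
$|U_i-u|\leq\epsilon$ or $L|X_i-\xi_i(m)|>\epsilon$. Hence
\[
 E|\chi_i-\chi_i(m)|\leq\inf_{\epsilon>0}\,(2\epsilon+L\phi_m/\epsilon)
 \leq3\sqrt{L\phi_m}.
\]
For $m=[|j-i|/3]$ we have $|\Cov(\chi_i(m),\chi_j(m))|\leq\alpha_m$, and thus
$|\Cov(\chi_i,\chi_j)|\leq\alpha_m+6\sqrt{L\phi_m}$. Consequently, for all
$u\in[0,1]$,
\[
 E(G_n(u)-u)^2\leq\frac6n\sum_{m=0}^n\big(\alpha_m+6\sqrt{L\phi_m}\big).
\]
The $\alpha_m$ are summable by (\ref{eq:cond}). So (\ref{eq:DD}), (\ref{eq:area})
and Jensen's inequality give, with a constant $C$ that does not depend on $n$,
\[
 E(\hat D_n-D_n)^2\leq C\,\frac ln\Big(1+\sum_{m=1}^n\sqrt{\phi_m}\Big).
\]
This tends to $0$ in case (ii). For case (i), note that
$\phi_m\leq\psi_m^{1/q}$ is summable. By the Cauchy--Schwarz inequality the last
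sum is $O(\sqrt n)$, and the bound again tends to $0$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

One classical inequality was used above. We include its standard proof by
truncation.

\begin{lemma}\label{lem:dav}{\rm\citep{davydov}}
Let $a\geq1$ and $m\geq0$. If $W\in L_p$ is $\F_{-\infty}^a$-measurable and
$V\in L_p$ is $\F_{a+m}^\infty$-measurable, then
\[
 |\Cov(W,V)|\leq8\,\alpha_m^{\delta/p}\,\|W\|_p\|V\|_p .
\]
\end{lemma}

\begin{proof}
We may assume $\|W\|_p=\|V\|_p=1$. For $T>0$ let $W'=W1_{\{|W|\leq T\}}$ and
$V'=V1_{\{|V|\leq T\}}$. Since $W'+T=\int_{-T}^T1_{\{W'>x\}}\,dx$, and likewise
for $V'$,
\[
 |\Cov(W',V')|\leq\int_{-T}^T\!\int_{-T}^T
 \big|\Cov(1_{\{W'>x\}},1_{\{V'>y\}})\big|\,dx\,dy\leq4T^2\alpha_m .
\]
From $E|W-W'|^q\leq T^{q-p}$ we get $\|W-W'\|_q\leq T^{-\delta}$, and the same
holds for $V-V'$. Two applications of (\ref{eq:holder}) now give
$|\Cov(W,V)|\leq4T^2\alpha_m+4T^{-\delta}$. Take $T=\alpha_m^{-1/p}$, or let
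$T\to\infty$ if $\alpha_m=0$.
\end{proof}

\end{document}
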